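# What the empirical Bayes posterior selects for the checkerboard Bernstein copula

Claude

*Autonomous unpublished manuscript*

## Abstract

Smooth copula estimators are used to simulate dependent risks, and their quality depends on the amount of smoothing. The empirical checkerboard Bernstein copula of Lu and Ghosh takes its polynomial degrees from a posterior distribution, but the existing theory averages over the prior. We determine what the posterior selects. Let $\mu_n\sim 3n/(2\log n)$ solve $\mu_n\log(\mu_n/n^{2/3})=n/2$. In dimension three or more, every selected degree is asymptotic to $\mu_n$, whatever the copula density. For copulas with singular parts, the limit is an explicit functional of the mass on curves and surfaces and of their tangent spaces. For smooth positive bivariate densities, both degrees are asymptotic to $e^{3\pi/16}n^{2/3}$. The fitted density is $L^1$-consistent for every bivariate copula density, whereas in higher dimensions its $L^1$ error always tends to the largest possible value. In the original portfolio application $\mu_n\approx209$, and the ten reported degrees lie between 206 and 211.

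## 1. Introduction

A copula describes the dependence in a random vector separately from its margins. If $(X_1,\dots,X_d)$ has continuous marginal distribution functions $F_j$, its copula $C$ is the law of $(F_1(X_1),\dots,F_d(X_d))$. In risk management, an estimate of $C$ is often used to generate scenarios. It should then be a genuine copula, and its density matters as well as its distribution function.

Sancetta and Satchell (2004) proposed smoothing the empirical copula by Bernstein polynomials. For prescribed degrees the method is well understood. In the bivariate case, degrees of order $n^{2/3}$ suit the distribution function and degrees of order $n^{1/3}$ suit the density (Janssen et al., 2012, 2014). Segers et al. (2017) study degree $n$, and Schärer and Trutschnig (2026) treat conditional distributions. Kojadinovic and Yi (2021) allow data-dependent smoothing and give conditions for weak convergence.

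Lu and Ghosh (2023) introduced the empirical checkerboard Bernstein copula (ECBC), which is a copula for all degrees. They select one degree per coordinate as a posterior mode in an empirical Bayes model, and the rule is regarded as adapting to the data (see also Lyu et al., 2025). However, the consistency theorems of Lu and Ghosh (2023, 2024) average over the prior, and the posterior can be far from it. In their portfolio example, the largest Poisson mean allowed by the prior is 63, yet all ten selected degrees are close to 209. We therefore ask which features of the copula the selected degrees measure.

With $\mu_n$ as in the abstract, the answer is as follows.

1. For large $n$, no data set can push a degree beyond $(1+o(1))\mu_n$ (Theorem 1).
2. If $C$ has mass $p_1$ on curves, mass $p_2<1$ on two-dimensional surfaces, and the rest in dimension above two, the degrees sum to $(d-p_1-2p_2+o_P(1))\mu_n$. We also find the limit of each degree. If $d\ge3$ and $C$ has a density, each is asymptotic to $\mu_n$ (Theorem 2).
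3. The fitted density is consistent for every copula density when $d=2$, and for none when $d\ge3$ (Theorem 3).
4. For smooth positive bivariate densities, each degree is asymptotic to $e^{3\pi/16}n^{2/3}$ (Theorem 4).

The cause is that the sample serves both as the mixing distribution and as the data. It is classical that such a likelihood favors a vanishing bandwidth (Duin, 1976). Here it competes with a Poisson tail, and we find the point of balance.

Three other precedents should be mentioned. Our Lemma 3 adapts the covering argument of Devroye and Wagner (1980). Tempczyk et al. (2022) use the fact that the slope of a smoothed log-density against the log-bandwidth measures codimension. Theorem 4 is related to the bias expansion of Joe (1989) for kernel entropy estimators, and to Belalia et al. (2017), who find the null distribution of a Kullback–Leibler statistic based on the Bernstein copula density. That result concerns independence and prescribed degrees, whereas we need an expansion under dependence that is uniform in the degrees. To our knowledge, the limits above are new.

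Section 2 describes the posterior and proves Theorems 1–3. Section 3 treats smooth bivariate copulas, Section 4 returns to the portfolio example, and Section 5 discusses the scope of the results.

## 2. The Posterior Distribution of the Degrees

Consider an i.i.d. sample of size $n$ with continuous margins and fixed dimension $d\ge2$. Put $U_{ij}=F_j(X_{ij})$ and $\hat U_{ij}=R_{ij}/(n+1)$, where the $R_{ij}$ are the coordinatewise ranks. Let $P_n$ and $\hat P_n$ be the empirical measures of the $U_i$ and the $\hat U_i$. Recall that $\max_i|\hat U_i-U_i|=O_P(n^{-1/2})$. The empirical checkerboard copula $C_n^\#$ spreads mass $1/n$ uniformly over each cube $Q_i=\prod_j[(R_{ij}-1)/n,R_{ij}/n)$, which contains $\hat U_i$.

With $b_{N,k}(u)=\binom Nk u^k(1-u)^{N-k}$ and $\mathbf m=(m_1,\dots,m_d)$, define

$$K_m(u,v)=m\,b_{m-1,\lfloor mv\rfloor}(u),\qquad K_{\mathbf m}(u,v)=\prod_jK_{m_j}(u_j,v_j),\qquad B_{\mathbf m}\nu(u)=\int K_{\mathbf m}(u,v)\,\nu(dv).$$

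The kernel integrates to one in each argument, and the ECBC has density $\hat c_{\mathbf m}=B_{\mathbf m}C_n^\#$. Integrating the latent variables out of the model of Lu and Ghosh gives the posterior

$$\Pi_n(\mathbf m)\propto e^{\ell(\mathbf m)}\prod_j\pi_n(m_j),\qquad \ell(\mathbf m)=\sum_{i=1}^n\log\hat c_{\mathbf m}(\hat U_i).$$

Here $\pi_n$ is the law of $1+\mathrm{Poisson}(n^\alpha)$ with $\alpha\sim \mathrm{Unif}(1/3,2/3)$. Throughout, $\hat{\mathbf m}$ denotes either the vector of marginal posterior modes, which is their choice, or a draw from $\Pi_n$.

Write $L=\log n$ and $\lambda=n^{2/3}$, and let $\mu=\mu_n$ solve

$$\mu\log(\mu/\lambda)=n/2. \tag{1}$$

Put $\mathbf m^0=(\lceil\mu\rceil,\dots,\lceil\mu\rceil)$ and $\mathcal M=\{\mathbf m:\max_jm_j\le2\mu\}$. The symbols $\lesssim$ and $\asymp$ hide constants that do not depend on $n$, the degrees or the data. We always take $n$ large.

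We need three lemmas. Let $J(t)=t\log t-t+1$ for $t\ge1$ and $J(t)=0$ for $t<1$.

**Lemma 1.** *For all $m\ge1$, $\log\pi_n(m)\le-\lambda J(m/\lambda)+O(\log(n+m))$. For $m\ge\sqrt n$, equality holds up to an error of the same order.*

**Proof:** We have
$$\pi_n(m)=\frac3L\int_{n^{1/3}}^{\lambda}\frac{e^{-x}x^{m-2}}{(m-1)!}\,dx .$$
By Stirling's formula, the logarithm of the integrand is $-\{m\log(m/x)-m+x\}+O(\log(n+m))$. The expression in braces is at least $\lambda J(m/\lambda)$. It is within $O(1)$ of this value on the interval of length $1/m$ ending at $\min(m,\lambda)$. ∎

By (1),

$$\lambda J(m/\lambda)=\frac{nm}{2\mu}+o(n)\ \text{ uniformly for }m=O(\mu),\qquad \lambda J(m/\lambda)\ge\frac{nm}{3\mu}\ \text{ for }m\ge\mu. \tag{2}$$

Next let $\theta(u)=\arcsin\sqrt u$, $\rho(u,v)=|\theta(u)-\theta(v)|$ and $\sigma_m(u)=\sqrt{u(1-u)/m}+1/m$. Note that $|u-v|\le\rho(u,v)\le\frac\pi2|u-v|^{1/2}$.

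**Lemma 2.** *Put $z=\sqrt m\,\rho(u,v)$. There is $\kappa>0$ such that:*

*(a) $\sigma_m(u)K_m(u,v)+\sigma_m(u)^2|\partial_uK_m(u,v)|\lesssim e^{-\kappa z^2}$.*

*(b) $\sigma_m(u)K_m(u,v)\gtrsim1$ if $z\le1/2$.*

*(c) $\sigma_m(u)K_m(u,v)=(2\pi)^{-1/2}e^{-2z^2}+o(1)$ as $m\to\infty$, uniformly in $v$ and for $u$ in compact subsets of $(0,1)$.*

*(d) $K_m(u,\cdot)$ and $\partial_uK_m(u,\cdot)$ each consist of at most three monotone pieces.*

**Proof:** The case $m=1$ is trivial. Otherwise let $N=m-1$, $k=\lfloor mv\rfloor$ and $x=k/N$, so that $|x-v|\le1/m$. Since $\sqrt{u(1-u)}=\frac12\sin2\theta(u)$, the ratio $\sigma_m(v)/\sigma_m(u)$ lies between $(1+z)^{-1}$ and $1+z$, and $|u-v|\le2z(1+z)\sigma_m(u)$. Stirling's formula gives
$$K_m(u,v)\asymp\sigma_m(x)^{-1}e^{-N\,\mathrm{KL}(x,u)},$$
where the Bernoulli divergence satisfies $\rho(x,u)^2\le\mathrm{KL}(x,u)\le(x-u)^2/\{u(1-u)\}$. This proves the bound on $K_m$ in (a).

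If $mu(1-u)\ge1/16$, the same formula gives (b), and the derivative bound follows from $\partial_uK_m=K_mN(x-u)/\{u(1-u)\}$. Otherwise $\sigma_m(u)\asymp1/m$, and we may assume $mu<1/8$, the other endpoint being similar. Then $z\le1/2$ forces $mv<1$, so $K_m=m(1-u)^{N}\gtrsim m$. The derivative bound now follows from $b'_{N,k}=N(b_{N-1,k-1}-b_{N-1,k})$.

Part (c) is the de Moivre–Laplace theorem for bounded $z$, and follows from (a) for large $z$. For (d), the successive differences in $k$ of $b_{N,k}(u)$ and $b'_{N,k}(u)$ are constant multiples of $b'_{N+1,k}(u)$ and $b''_{N+1,k}(u)$. These equal $b_{N+1,k}(u)$ times polynomials in $k$ of degrees one and two. ∎

Define

$$H_i(\mathbf m)=n\,\hat c_{\mathbf m}(\hat U_i)\prod_j\sigma_{m_j}(\hat U_{ij}),\qquad G_i(\mathbf m)=\sum_{l=1}^n\exp\Big\{-\frac\kappa4\sum_jm_j\rho(\hat U_{ij},\hat U_{lj})^2\Big\}.$$

**Lemma 3.** *If $m_j\le4dn$ and $m'_j\le n/64$ for all $j$, then for every sample without ties,*

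$$\frac1n\sum_i\frac{G_i(\mathbf m)}{H_i(\mathbf m')}\lesssim\prod_j\max\Big(1,\frac{m_j'}{m_j}\Big)^{1/2},\qquad \frac1n\sum_i\frac{\hat c_{\mathbf m}(\hat U_i)}{\hat c_{\mathbf m'}(\hat U_i)}\lesssim\prod_j\max\Big(1,\frac{m_j}{m_j'}\Big).$$

**Proof:** In the coordinates $\theta(u_j)$, use a grid of boxes with sides $1/(4\sqrt{m_j'})$. By Lemma 2(b), $H_i(\mathbf m')$ is at least a constant times the number of pseudo-observations in the box of $\hat U_i$. For fixed $l$, the sum over $i$ is therefore bounded by a constant times the sum, over boxes, of the supremum of the Gaussian factor on the box. This is $\lesssim\prod_j(1+\sqrt{m_j'/m_j})$, which proves the first bound.

For the second, Lemma 2(a) gives $H_i(\mathbf m)\lesssim G_i(\mathbf m)$. Also, $\sigma_{m'}/\sigma_m$ is at most $\sqrt{m/m'}$ if $m\le m'$, and at most $m/m'$ otherwise. ∎

Lemma 3 lets us discard a small fraction of the observations. Indeed, for positive $x_i$ and any index set $E$, the Cauchy–Schwarz inequality gives

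$$\frac1n\sum_{i\in E}\log x_i\le\frac2n\sum_{i\in E}\sqrt{x_i}\le2\Big(\frac{|E|}n\cdot\frac1n\sum_{i=1}^nx_i\Big)^{1/2}. \tag{3}$$

### 2.1 A Bound Valid for All Data

**Theorem 1.** *For each $\epsilon>0$ there are $\eta>0$ and $n_0$, depending only on $\epsilon$ and $d$, such that every sample without ties of size $n\ge n_0$ satisfies*
$$\Pi_n\{\max_jm_j>(1+\epsilon)\mu_n\}\le e^{-\eta n}.$$

**Proof:** Let $M=\max_jm_j$, and suppose first that $M>4dn$. We compare with $\mathbf 1=(1,\dots,1)$, for which $\ell(\mathbf 1)=0$ and $\pi_n(1)\ge e^{-\lambda}$. We have $\ell(\mathbf m)\le nd\log M\le\frac14M\log M$ and $\lambda J(M/\lambda)\ge\frac13M\log M-M$. Hence $\Pi_n(\mathbf m)\le e^{-M}$, and these vectors have total mass at most $e^{-n}$.

Only polynomially many vectors remain. If $\mu\le M\le4dn$, then Lemma 3, Jensen's inequality and (2) give
$$\log\frac{\Pi_n(\mathbf m)}{\Pi_n(\mathbf m^0)}\le n\Big\{d\log\frac M\mu-\frac M{3\mu}+O(1)\Big\}.$$
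This is at most $-n$ when $M\ge a\mu$, for a constant $a$ depending only on $d$.

Finally, let $m_j=M=t\mu$ with $1+\epsilon\le t\le a$. Form $\mathbf m'$ by replacing $m_j$ with $m'=\lceil\mu\rceil$. For fixed $\delta>0$ and $u\in[\delta,1-\delta]$,
$$\sigma_M(u)K_M(u,v)\le\sigma_{m'}(u)K_{m'}(u,v)+o(1)\,e^{-\kappa m'\rho(u,v)^2/2}.$$
Indeed, the positive part of the difference is $o(1)$ by Lemma 2(c) and is $O(e^{-\kappa m'\rho^2})$ by Lemma 2(a).

Thus $H_i(\mathbf m)\le H_i(\mathbf m')+o(1)G_i(\mathbf m')$ whenever $\hat U_{ij}\in[\delta,1-\delta]$. On this interval $\sigma_{m'}/\sigma_M=\sqrt t+o(1)$. Apply Lemma 3 to these indices, and (3) with Lemma 3 to the others. Together with (2), this gives
$$\log\frac{\Pi_n(\mathbf m)}{\Pi_n(\mathbf m')}\le\frac n2\{\log t-(t-1)\}+O(n\sqrt\delta)+o(n).$$
Since $t-1-\log t\ge\epsilon-\log(1+\epsilon)>0$, a small enough $\delta$ completes the proof. ∎

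By Theorem 1, each marginal mode has marginal posterior mass at least $1/(4\mu)$. A product set of posterior mass $1-o(1/n)$ therefore contains the vector of modes. To place $\hat{\mathbf m}$ in a product set, it thus suffices to show that $\Pi_n(\mathbf m)\le e^{-L^2}$ for all $\mathbf m\in\mathcal M$ outside it. We use this repeatedly.

### 2.2 The Limit of the Degrees

Call a measure $k$-rectifiable if it is absolutely continuous with respect to the Hausdorff measure $\mathcal H^k$ on a countable union of $k$-dimensional $C^1$ submanifolds. Suppose that

$$C=C_1+C_2+C_*, \tag{4}$$

where $C_k$ is $k$-rectifiable with mass $p_k\ge0$, and $C_*$ vanishes on Borel sets of Hausdorff dimension at most two. The three parts are mutually singular.

Let $T_u$ be the tangent space at $u$ for $C_1$ and $C_2$, and put $T_u=\{0\}$ for $C_*$. Let $D_u$ be diagonal with entries $\{u_j(1-u_j)\}^{-1/2}$, and let the columns of $\Gamma_u$ be an orthonormal basis of $D_uT_u$. For $t\in(0,\infty)^d$, define

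$$g_u(t)=\det\{\Gamma_u^\top\mathrm{diag}(t)\Gamma_u\},\qquad \Lambda(t)=\int\log\frac{t_1\cdots t_d}{g_u(t)}\,dC(u),$$

with $g_u=1$ when $T_u=\{0\}$.

**Theorem 2.** *Assume (4) with $p_2<1$. Then $\Psi(t)=\Lambda(t)-\sum_jt_j$ has a unique maximizer $t^*$, and*
$$\hat{\mathbf m}/\mu_n\xrightarrow{P}t^*,\qquad \sum_jt_j^*=d-p_1-2p_2 .$$
*In particular, if $d\ge3$ and $C$ has a density, then $\hat m_j/\mu_n\xrightarrow{P}1$ for every $j$.*

**Proof:** *Step 1: the maximizer.* By the Cauchy–Binet formula, $g_u(t)=\sum_Sw_S(u)\prod_{j\in S}t_j$. Here $S$ runs over the coordinate sets of size $\dim T_u$, and the squared minors $w_S$ sum to one. Thus
$$\Lambda(t)=-\int\log\Big\{\sum_Sw_S(u)\prod_{j\notin S}t_j^{-1}\Big\}\,dC(u).$$
This function is nondecreasing in each $t_j$ and concave in $(\log t_j)_j$. It also satisfies $\Lambda(at)=\Lambda(t)+(d-p_1-2p_2)\log a$.

Fix $j$. For $(C_1+C_*)$-almost every $u$, some $S\not\ni j$ has $w_S(u)>0$. For $C_*$, take $S=\emptyset$. For $C_1$, consider the points whose tangent is the $j$th axis. By Sard's theorem, any other coordinate maps them to a Lebesgue null set, so they are $C$-null because the margins are uniform.

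Since $p_2<1$, monotone convergence now shows that $\Lambda(t)\to-\infty$ when $t$ stays bounded and $\min_jt_j\to0$. Also $\Psi(t)\to-\infty$ as $\max_jt_j\to\infty$, and $\Psi$ is strictly concave in $(\log t_j)_j$. So $t^*$ exists and is unique. Stationarity gives $t_j^*=\partial\Lambda/\partial\log t_j\le1$, and the scaling identity gives the sum.

*Step 2: one observation.* Fix $\delta\in(0,1)$, and let $t=\mathbf m/\mu$ range over $[\delta,2]^d$. We claim that, uniformly in these $\mathbf m$,

$$\log\frac{\hat c_{\mathbf m}(\hat U_1)}{\hat c_{\mathbf m^0}(\hat U_1)}=\frac12\log\frac{t_1\cdots t_d}{g_{U_1}(t)}+o_P(1). \tag{5}$$

Condition on $U_1=u\in(0,1)^d$, and put $h=\mu^{-1/2}$ and $y_l=(U_l-u)/h$. Passing to ranks moves the points by $O_P(n^{-1/2})=o_P(h)$. Lemma 2(a),(c) therefore give, for some $\kappa'>0$,
$$H_1(\mathbf m)=(2\pi)^{-d/2}\sum_l\exp\Big\{-\frac12\sum_jt_j(D_uy_l)_j^2\Big\}+o_P(1)\sum_le^{-\kappa'|y_l|^2}.$$

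The set of $u$ with $\liminf_{r\to0}\log C\{|v-u|\le r\}/\log r\le2$ has Hausdorff dimension at most two (Falconer, 1997, Proposition 2.3). For $C_*$-almost every $u$, it follows that $nC\{|v-u|\le hL\}\to0$. With probability tending to one, $|y_l|>L$ for all $l\ne1$. Hence $H_1(\mathbf m)\to(2\pi)^{-d/2}$ uniformly, in probability.

For $C_k$-almost every $u$, the measures $r^{-k}C(u+r\,\cdot)$ converge vaguely as $r\to0$ to a finite positive multiple of $\mathcal H^k$ on $T_u$. For $C_k$ itself this is Theorem 2.83 of Ambrosio et al. (2000), and the other parts are negligible by Besicovitch's differentiation theorem. In particular $\sup_{r>0} r^{-k}C\{|v-u|\le r\}<\infty$, so integrals of Gaussian functions converge too.

Divide the sums above by $nh^k$, which is at least $n/\mu\to\infty$. Their means converge and their variances are $O(1/(nh^k))$. Evaluating the Gaussian integral over $T_u$ gives
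$$H_1(\mathbf m)/(nh^k)=a(u)\,g_u(t)^{-1/2}+o_P(1),\qquad a(u)>0.$$
The convergence is uniform, because the first sum is monotone in $t$ and its limit is continuous. In all three cases, restoring the factors $\sigma_{m_j}$ gives (5).

*Step 3: the posterior.* By exchangeability, the analogue of (5) for the $i$th observation has uniform error below any fixed tolerance for all but $o_P(n)$ indices. For the exceptional indices, apply (3) and Lemma 3 to the ratio and to its reciprocal. The functions $\log g_u$ are uniformly bounded and uniformly Lipschitz on $[\delta,2]^d$, so they obey a uniform law of large numbers. Thus $\ell(\mathbf m)-\ell(\mathbf m^0)=\frac n2\Lambda(t)+o_P(n)$ uniformly, and by (2),
$$\log\frac{\Pi_n(\mathbf m)}{\Pi_n(\mathbf m^0)}=\frac n2\{\Psi(t)-\Psi(\mathbf 1)\}+o_P(n).$$

If $\mathbf m\in\mathcal M$ has a coordinate below $\delta\mu$, put $m'_j=\max(m_j,\lceil\delta\mu\rceil)$. Lemma 3 and Jensen's inequality give $\ell(\mathbf m)\le\ell(\mathbf m')+O(n)$, with a constant independent of $\delta$. The log-ratio above is then at most $\frac n2\Lambda(\mathbf m'/\mu)+O(n)+o_P(n)$. By Step 1, for small $\delta$ this is below $-n$ with probability tending to one. The posterior of $\mathbf m/\mu$ therefore concentrates exponentially at $t^*$. ∎

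For the comonotone copula, $t^*_j=1-1/d$. For a bivariate Marshall–Olkin copula with a singular part, $p_1$ equals Kendall's tau (Nelsen, 2006), so $(\hat m_1+\hat m_2)/\mu_n$ is a consistent estimator of Kendall's tau.

### 2.3 Copula Density Estimation

The next theorem requires no smoothness or moment condition.

**Theorem 3.** *Let $C$ have a density $c$.*

*(i) If $d\ge3$, then $\|\hat c_{\hat{\mathbf m}}-c\|_1\xrightarrow{P}2$.*

*(ii) If $d=2$, then $\|\hat c_{\hat{\mathbf m}}-c\|_1\xrightarrow{P}0$ and $\hat m_j/\mu_n\xrightarrow{P}0$.*

**Proof:** (i) The density $K_m(\cdot,v)$ has second moment $O(1/m)$ about $v$. By Theorem 2 and Chebyshev's inequality, $\hat c_{\hat{\mathbf m}}$ puts mass $1-o_P(1)$ within distance $n^{-2/5}$ of the pseudo-observations. That set has volume $O(n^{1-2d/5})=o(1)$, so its $C$-measure tends to zero.

(ii) Choose integers $N$ with $N^2/\mu\to\infty$ and $N^2/n\to0$. The histogram of the $U_i$ on the regular $N\times N$ grid converges to $c$ in $L^1$, in probability (Devroye and Györfi, 1985, Chapter 3). Put $r_n=4/N$, which is $o(\mu^{-1/2})$. On data events of probability tending to one, we can therefore couple
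$$W\sim\hat P_n,\qquad V\sim C_n^\#,\qquad Y\sim C$$
so that $|W-Y|+|V-Y|\le r_n$ with probability $1-o(1)$. We fix such data. Probabilities now refer to the coupling, and limits are uniform over $\mathbf m\in\mathcal M$.

First,

$$\|\hat c_{\mathbf m}-B_{\mathbf m}C\|_1\le\sum_jE\|K_{m_j}(\cdot,V_j)-K_{m_j}(\cdot,Y_j)\|_1\to0. \tag{6}$$

For bounded $m_j$, this holds because $\lfloor m_jV_j\rfloor=\lfloor m_jY_j\rfloor$ with probability tending to one. For large $m_j$, Lemma 2(a),(c) show that both kernels are $L^1$-close to the same normal density, unless the coupling fails or $Y_j$ is near $0$ or $1$. Also $B_{\mathbf m}C\to c$ in $L^1$ as $\min_jm_j\to\infty$, since the operators are $L^1$ contractions that converge on continuous functions.

Second, for compact $\Omega\subset(0,1)^2$, the derivative bound in Lemma 2(a) gives
$$\int_\Omega\sup_{|u'-u|\le r_n}|\hat c_{\mathbf m}(u')-\hat c_{\mathbf m}(u)|\,du=O(r_n\sqrt\mu)=o(1).$$
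As $Y$ has a fixed density, $\hat c_{\mathbf m}(W)-\hat c_{\mathbf m}(Y)\to0$ in probability.

Put $m'_j=\lceil\max(m_j/2,\lambda)\rceil$. The two facts just proved give $\hat c_{\mathbf m'}(W)/c(Y)\to1$ in probability. The ratios
$$\hat c_{\mathbf m}(W)/\hat c_{\mathbf m'}(W)\quad\text{and}\quad\hat c_{\mathbf m}(Y)/c(Y)$$
have bounded means, the first by Lemma 3. Their difference thus tends to zero in probability, and their square roots are uniformly integrable. Using $\log x\le2(\sqrt x-1)$, we get
$$\frac{\ell(\mathbf m)-\ell(\mathbf m')}n\le2\Big(\int\sqrt{\hat c_{\mathbf m}c}-1\Big)+o(1)\le-\frac14\|\hat c_{\mathbf m}-c\|_1^2+o(1).$$
Adding the prior by (2),

$$\log\frac{\Pi_n(\mathbf m)}{\Pi_n(\mathbf m')}\le-\frac n4\Big\{\|\hat c_{\mathbf m}-c\|_1^2+\frac{m_1+m_2}\mu\Big\}+o(n). \tag{7}$$

This proves (ii) for a posterior draw, and proves $\hat m_j/\mu\to0$ for the modes.

It remains to treat the density at the modes. If $c=1$ almost everywhere, (6) suffices. Otherwise note that $K_m(u,v)\ge m\min(u,1-u)^{m-1}$, a function with integral $2^{1-m}$. Thus $B_m$ contracts mean-zero functions in $L^1$ by the factor $1-2^{1-m}$. Since $c-1$ has mean zero in each variable,
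$$\|B_{\mathbf m}C-c\|_1\ge2^{1-m_j}\|c-1\|_1,\qquad j=1,2.$$
By (6) and (7), both modes tend to infinity in probability, and (6) finishes the proof. ∎

## 3. Exact Asymptotics for Bivariate Cases

For a smooth bivariate copula, the gain from using the data twice competes with the prior at the scale $n^{2/3}$.

**Theorem 4.** *Let $d=2$, and let $c$ be positive and twice continuously differentiable on $[0,1]^2$. Put $\ell_0=\sum_i\log c(\hat U_i)$. For each $\delta\in(0,1)$, uniformly over $\mathbf m\in[\delta n^{2/3},n^{2/3}/\delta]^2$,*

$$\ell(\mathbf m)=\ell_0+\frac{3\pi}8\sqrt{m_1m_2}+o_P(n^{2/3}). \tag{8}$$

*Moreover,*
$$\frac{\hat m_j}{n^{2/3}}\xrightarrow{P}e^{3\pi/16},\qquad n^{1/3}\int\frac{(\hat c_{\hat{\mathbf m}}-c)^2}c\xrightarrow{P}\frac\pi4e^{3\pi/16}.$$

**Proof:** Constants may now depend on $c$. By (7), we may restrict attention to $m_j\le\epsilon_n\mu$, for a deterministic $\epsilon_n\to0$ with $\epsilon_n\ge1/L$. Put
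$$s=\sqrt{m_1m_2},\qquad \alpha=\hat P_n-C,\qquad\beta=C_n^\#-C,\qquad\gamma=P_n-C.$$

*Step 1: a norm adapted to the kernel.* Let $N_j$ be the least power of two with $N_j\ge\sqrt{m_j}$. Cut the $j$th axis into $N_j$ intervals of equal $\theta$-length. The $a$th interval has length $\asymp\min(a,N_j+1-a)/N_j^2$, which is comparable to $\sigma_{m_j}$ on it. The product cells $A=I_1\times I_2$ satisfy $\sum_A|A|^{-1}\lesssim s^2L^2$.

For a function $f$ and a signed measure $\nu$, set
$$|f|_A=\max_{a,b\in\{0,1\}}|I_1|^a|I_2|^b\sup_A|\partial_1^a\partial_2^bf|,\qquad|\nu|_A=\sup_{S\subset A}\frac{|\nu(S)|}{|A|},$$
where $S$ runs over axis-parallel rectangles. In both cases write $\|\cdot\|_{\mathbf m}^2=\sum_A|A|\,|\cdot|_A^2$. Expanding $f$ from a corner of $A$ by the fundamental theorem of calculus gives

$$\Big|\int_Af\,d\nu\Big|\le4|A|\,|f|_A|\nu|_A. \tag{9}$$

A function with three monotone pieces is a signed mixture of interval indicators, with total weight bounded by a constant times its supremum norm. Also, $|A'|/|A|$ is bounded by a polynomial in the index distance $\mathrm{dist}(A,A')$. Lemma 2(a),(d) therefore yield, for some $\kappa'>0$,

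$$|B_{\mathbf m}\nu|_A\lesssim\sum_{A'}e^{-\kappa'\mathrm{dist}(A,A')^2}|\nu|_{A'},\qquad\text{and hence}\qquad\|B_{\mathbf m}\nu\|_{\mathbf m}\lesssim\|\nu\|_{\mathbf m}. \tag{10}$$

Consequently, the bilinear form $\mathcal B(\nu,\nu')=\int c^{-1}B_{\mathbf m}\nu'\,d\nu$ satisfies

$$|\mathcal B(\nu,\nu')|\lesssim\|\nu\|_{\mathbf m}\|\nu'\|_{\mathbf m}. \tag{11}$$

*Step 2: the empirical process.* For $Z$ i.i.d. points in the plane, $\sqrt Z$ times the discrepancy over rectangles has uniformly sub-Gaussian tails (Kiefer, 1961). Condition on the binomial count in $A$, and bound the fluctuation of that count by Rosenthal's inequality. This gives
$$E(n|A||\gamma|_A)^{12}\lesssim(n|A|)^6+n|A|.$$
By Minkowski's inequality, the $L^6$ norm of $n\|\gamma\|_{\mathbf m}^2$ is at most a constant times
$$\sum_A\{1+(n|A|)^{-5/6}\}\lesssim s\{1+(s/n)^{5/6}\}\lesssim s.$$

Let $w=\{1+|\log(m_1/\lambda)|+|\log(m_2/\lambda)|\}^{1/2}$. The norm depends only on the dyadic pair $(N_1,N_2)$, and the values of $w^{-6}$, taken once for each pair, have a bounded sum. Markov's inequality and a union bound give, uniformly in $\mathbf m$,

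$$n\|\gamma\|_{\mathbf m}^2\le O_P(1)\,sw. \tag{12}$$

Next apply Bernstein's inequality to rectangles with vertices in $n^{-1}\mathbb Z^2$, and bracket the other rectangles between these. With probability tending to one,

$$|\gamma(S)|\lesssim\sqrt{|S|L/n}+L/n\quad\text{for all rectangles }S. \tag{13}$$

We work on this event until Step 6.

*Step 3: the effect of ranks.* Let $q_j$ be the piecewise linear increasing bijection of $[0,1]$ that sends each $\hat U_{ij}$ to $U_{ij}$, and let $q=(q_1,q_2)$. Then
$$\alpha(S)=\gamma(qS)+\xi(S),\qquad\xi(S)=C(qS)-C(S).$$
For an interval $I$, the empirical marginal mass of $q_jI$ is $|I|+O(1/n)$. So (13) gives
$$\big||q_jI|-|I|\big|\lesssim\sqrt{|I|L/n}+L/n.$$
Taking $I=[0,x]$ and $I=[x,1]$ shows that $\rho(q_j(x),x)\lesssim\sqrt{L/n}=o(1/N_j)$. Thus $qA$ is covered by $A$ and its neighbors, and $\|\gamma\circ q\|_{\mathbf m}\lesssim\|\gamma\|_{\mathbf m}$.

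Mapping $S$ affinely onto $qS$ and using that $c$ is Lipschitz gives $|\xi(S)|\lesssim\big||qS|-|S|\big|+|S|\sqrt{L/n}$. All cell sides are $\gtrsim L/n$, so
$$|\xi|_A^2\lesssim\frac L{n|I_1|}+\frac L{n|I_2|},\qquad n\|\xi\|_{\mathbf m}^2\lesssim L(N_1+N_2)=o(\lambda).$$
Finally, each side of a rectangle cuts at most one $Q_i$, so $|\alpha-\beta|_A\le4/(n|A|)$ and $n\|\alpha-\beta\|_{\mathbf m}^2\lesssim s^2L^2/n$. Altogether,

$$n\|\alpha\|_{\mathbf m}^2+n\|\beta\|_{\mathbf m}^2\le O_P(1)\,sw+O(s^2L^2/n)+o(\lambda). \tag{14}$$

*Step 4: a global upper bound.* Put $\zeta=B_{\mathbf m}C-c$ and $\Delta=\hat c_{\mathbf m}/c-1=(B_{\mathbf m}\beta+\zeta)/c$. Derivatives of $B_{\mathbf m}C$ are averages of scaled differences of means of $c$ over the Bernstein grid cells. Hence $\partial_1^a\partial_2^b\zeta$ is bounded uniformly in $\mathbf m$ for $a,b\le1$. Applying (9) on the whole square gives $n\int(\zeta/c)\,d\alpha=O(\sqrt{nL})$. Since $\int\Delta\,dC=0$,

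$$\ell(\mathbf m)-\ell_0=n\mathcal B(\alpha,\beta)-n\int\psi(\Delta)\,d\hat P_n+o(\lambda),\qquad\psi(x)=x-\log(1+x)\ge0. \tag{15}$$

Let $t_j=m_j/\lambda$ and $\bar t=\max(t_1,t_2)$. If $\lambda\bar t\le n^{5/6}$, then $s^2L^2/n=o(\lambda\bar t)$. Otherwise $L\le6\log\bar t$, and $s^2L^2/n\lesssim\epsilon_n\lambda\bar t\log\bar t$. In both cases this term is $o(\lambda)\{1+J(\bar t)\}$. Lemma 1, (11), (14) and (15) now give

$$\frac1\lambda\Big\{\ell(\mathbf m)-\ell_0+\sum_j\log\pi_n(m_j)\Big\}\le O_P(1)\sqrt{t_1t_2}\,w-\tfrac12J(\bar t)+o(1). \tag{16}$$

As $\bar t\to\infty$, we have $\sqrt{t_1t_2}\,w\lesssim\bar t\sqrt{\log\bar t}=o(J(\bar t))$. If $\bar t$ stays bounded and $\min_jt_j\to0$, then $\sqrt{t_1t_2}\,w\to0$. Hence the left side of (16) is at most $1$ for all $t\notin[\delta,1/\delta]^2$, with probability arbitrarily close to one when $\delta$ is small and $n$ is large.

*Step 5: reduction to known margins.* Now let $t\in[\delta,1/\delta]^2$, and allow constants to depend on $\delta$. Put $x_A=n|A|$. There are $O(\lambda)$ cells, and $\sum_Ax_A^{-1}\lesssim n^{1/3}L^2$.

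For $S\subset A$, the set $S\triangle qS$ consists of boundedly many rectangles of area $\lesssim|A|\sqrt{\lambda L/n}$. By (13),
$$n\|\gamma\circ q-\gamma\|_{\mathbf m}^2\lesssim\sum_A\big(L\sqrt{\lambda L/n}+L^2/x_A\big)=o(\lambda).$$
With Step 3 and (12), this gives

$$n\|\alpha-\gamma\|_{\mathbf m}^2+n\|\beta-\gamma\|_{\mathbf m}^2=o(\lambda),\qquad n\|\gamma\|_{\mathbf m}^2=O_P(\lambda). \tag{17}$$

Let $\tau_A=\sqrt{L/x_A}+L/x_A$. By (13) and Step 3, $|\alpha|_A+|\beta|_A\lesssim\tau_A$. Since $c$ is Lipschitz and $\zeta$ has the bounded derivatives noted above, $|\zeta|_A\lesssim\lambda^{-1/2}\lesssim\tau_A$. So (10) gives $|\Delta|_A\lesssim\tau_A$. Consider
$$r_A=n\Big|\int_A\psi(\Delta)\,d\hat P_n-\frac12\int_A\Delta^2\,dC\Big|.$$

If $x_A\ge L^4$, then $\tau_A=o(1)$. Taylor's formula, and (9) applied to $\Delta^2$ and $\alpha$, give $r_A\lesssim x_A\tau_A^3\lesssim L^{-1/2}$.

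If $x_A<L^4$, then $n\hat P_n(A)\lesssim L^4$. Lemma 2(b) gives $\hat c_{\mathbf m}(\hat U_i)\gtrsim1/n$, so $\psi(\Delta(\hat U_i))\lesssim\tau_A+L\lesssim L^5/x_A$ for $\hat U_i\in A$. As $x_A\tau_A^2\lesssim L^5/x_A$ too, we get $r_A\lesssim L^9/x_A$.

Therefore $\sum_Ar_A=o(\lambda)$. Using (10), (11), (17) and $n\int\zeta^2\lesssim n/\lambda=o(\lambda)$, we obtain, uniformly,

$$\begin{aligned}n\int\Delta^2dC&=n\int\frac{(B_{\mathbf m}\gamma)^2}c+o_P(\lambda),\\ \ell(\mathbf m)-\ell_0&=n\mathcal B(\gamma,\gamma)-\frac n2\int\frac{(B_{\mathbf m}\gamma)^2}c+o_P(\lambda).\end{aligned} \tag{18}$$

*Step 6: the constant.* The two quadratic forms in (18) equal $n\iint\phi\,d\gamma\,d\gamma$ for the kernels
$$\phi_1(x,y)=\frac{K_{\mathbf m}(x,y)}{c(x)},\qquad\phi_2(x,y)=\int\frac{K_{\mathbf m}(u,x)K_{\mathbf m}(u,y)}{c(u)}\,du.$$
Both are nonnegative and $O(\lambda^2)$, with bounded integrals in either variable. Lemma 2(a) and Jensen's inequality give $\iint\phi^2\lesssim\iint K_{\mathbf m}^2\lesssim\lambda$. Let $\bar\phi$ be $\phi$ symmetrized and centered under $C$ in each variable. Centering changes the kernel by $O(1)$, so
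$$n\iint\phi\,d\gamma\,d\gamma=\frac1n\sum_i\phi(U_i,U_i)+\frac1n\sum_{i\ne l}\bar\phi(U_i,U_l)+O(1).$$

The inequality of Giné et al. (2000) for bounded degenerate kernels implies, with a universal constant $a_0$,
$$P\Big(\Big|\sum_{i\ne l}\bar\phi(U_i,U_l)\Big|>x\Big)\le a_0\exp\Big[-\frac1{a_0}\min\Big\{\frac x{a_1},\Big(\frac x{a_2}\Big)^{2/3},\Big(\frac x{a_3}\Big)^{1/2}\Big\}\Big].$$
Here $a_1^2=n^2E\bar\phi(U_1,U_2)^2\lesssim n^2\lambda$, $a_2^2=n\sup_yE\bar\phi(U_1,y)^2\lesssim n\lambda^2$ and $a_3=\sup|\bar\phi|\lesssim\lambda^2$. For $x=n\lambda/L$, the bound is smaller than every power of $n$.

The variable $\phi(U_1,U_1)$ has mean $O(\lambda)$ and variance $O(\lambda^3)$. By Bernstein's inequality, the probability that the diagonal average deviates from its mean by $\lambda/L$ is also smaller than every power of $n$. A union bound over $\mathbf m$ shows that each quadratic form equals $E\phi(U_1,U_1)+o_P(\lambda)$ uniformly.

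By Lemma 2(a),(c) and dominated convergence,
$$\frac1{\sqrt m}\int K_m(u,u)\,du\to\int_0^1\frac{du}{\sqrt{2\pi u(1-u)}}=\sqrt{\frac\pi2},\qquad\frac1{\sqrt m}\iint K_m^2\to\int_0^1\frac{du}{\sqrt{4\pi u(1-u)}}=\frac{\sqrt\pi}2.$$
The second integral concentrates on the diagonal, where $c(v)/c(u)=1$. Hence
$$E\phi_1(U_1,U_1)=\int K_{\mathbf m}(u,u)\,du\sim\frac\pi2s,\qquad E\phi_2(U_1,U_1)=\iint K_{\mathbf m}(u,v)^2\frac{c(v)}{c(u)}\,du\,dv\sim\frac\pi4s.$$
Since $\pi/2-\pi/8=3\pi/8$, this proves (8).

On $[\delta,1/\delta]^2$, the left side of (16) therefore converges uniformly in probability to
$$\frac{3\pi}8\sqrt{t_1t_2}-J(t_1)-J(t_2)\le\sum_{j=1}^2\Big\{\frac{3\pi}{16}t_j-J(t_j)\Big\}.$$
Both sides are uniquely maximized at $t_1=t_2=e^{3\pi/16}$, with value $2(e^{3\pi/16}-1)>1$. Together with Step 4, this gives the limit of $\hat{\mathbf m}$. The first line of (18) then gives the last assertion. ∎

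The squared error is thus of order $n^{-1/3}$. By comparison, degrees of order $n^{1/3}$ give squared error of order $n^{-2/3}$ at interior points (Janssen et al., 2014).

## 4. Application to the Portfolio Example

Theorem 2 is a first-order statement, so it does not distinguish $\mu_n$ from $3n/(2\log n)$. In higher dimensions we can show that the root of (1) is the correct centering.

**Proposition 1.** *Let $d\ge5$ and let $C$ have a square-integrable density. Then $\hat m_j=\mu_n+O_P(\sqrt n)$. Moreover, there are laws $\nu_n$, depending only on $n$, such that the total variation distance between $\Pi_n$ and $\nu_n^{\otimes d}$ tends to zero in probability.*

**Proof:** By the proof of Theorem 2, we may restrict to $\mathbf m\in[\mu/2,2\mu]^d$. The density of $U_1-U_2$ is at most $\|c\|_2^2$. So the probability that two observations lie within $2L^2/\sqrt n$ of each other is $O(n^{2-d/2}L^{2d})=o(1)$. With probability tending to one, the pseudo-observations are then $L^2/\sqrt n$ apart.

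On this event, Lemma 2(a),(b) show that the cubes $Q_l$ with $l\ne i$ contribute a fraction $O(ne^{-\kappa'L^3})$ of $\hat c_{\mathbf m}(\hat U_i)$, for some $\kappa'>0$. Each column of ranks is a permutation, so uniformly
$$\ell(\mathbf m)=-nL+\sum_jf_n(m_j)+o(1),\qquad f_n(m)=\sum_{r=1}^n\log\Big\{n\int_{(r-1)/n}^{r/n}K_m\Big(\frac r{n+1},v\Big)dv\Big\}.$$
This proves the second claim, with $\nu_n\propto\pi_ne^{f_n}$ on $[\mu/2,2\mu]$.

For $|u-v|\le1/n$,
$$\log K_m(u,v)=\frac12\log\frac m{2\pi u(1-u)}+O\Big(\frac1{mu(1-u)}\Big).$$
This follows from Stirling's formula when $mu(1-u)$ is large, and from Lemma 2(a),(b) otherwise. Summing over $r$ and using Lemma 1,
$$\log\nu_n(m)=\frac n2\log m-\lambda J(m/\lambda)+\mathrm{const}_n+O(L^2).$$
By (1), the smooth part is maximized at $\mu$. Its second derivative is at most $-n/(8\mu^2)$, and $n/\mu^2\asymp L^2/n$. Hence $\nu_n(m)\le e^{-2L^2}$ when $|m-\mu|>a\sqrt n$, for a large constant $a$. ∎

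Lu and Ghosh (2023) fit $n=501$ daily returns of ten stocks. The arXiv version reports the posterior modes
$$(209,\ 206,\ 208,\ 206,\ 208,\ 209,\ 211,\ 210,\ 209,\ 208).$$
For this sample size $\lambda=63.08$, and (1) gives
$$\mu_{501}\approx209.1 .$$
All ten degrees are within 1.5% of a number computed without the data. Proposition 1 is asymptotic and its assumptions cannot be verified for these returns, so it does not guarantee this accuracy. The agreement does suggest that the reported degrees reflect only the sample size and the prior.

## 5. Concluding Remarks

The posterior degrees of the ECBC respond to mass on curves and surfaces. To first order, they do not distinguish between copula densities when $d\ge3$, or between smooth positive densities when $d=2$. For $d\ge3$, the fitted law becomes asymptotically singular to every absolutely continuous true copula. This is compatible with accurate estimation of the distribution function, but it means that simulated scenarios are small perturbations of the observed ranks.

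The results have limits. Theorem 2 leaves out copulas with $d\ge3$ and $p_2=1$, and copulas with nonrectifiable mass of dimension at most two. Theorem 4 covers the independence and Frank copulas, but not unbounded densities such as Clayton's, for which we have only Theorem 3. We also do not claim that Theorem 4 describes small samples. At $n=100$ it gives 39, whereas Lu and Ghosh report MCMC averages of about 21 to 25.

Removing each observation's own cube from its likelihood factor would eliminate the diagonal term that drives the results for copula densities. Whether the resulting posterior attains optimal rates is a natural next question.
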